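\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\rect}{\mathfrak{r}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\param}{\mathsf{P}}
\newcommand{\dep}{\mathsf{D}}
\newcommand{\aff}{\mathsf{Aff}}
\newcommand{\tun}{\mathsf{Tun}}
\newcommand{\cpy}{\mathsf{Cpy}}
\newcommand{\sqr}{\mathsf{Sqr}}
\newcommand{\prd}{\mathsf{Prd}}
\newcommand{\pwr}{\mathsf{Pwr}}
\newcommand{\pnm}{\mathsf{Pnm}}
\newcommand{\xpn}{\mathsf{Xpn}}
\newcommand{\csn}{\mathsf{Csn}}
\newcommand{\sne}{\mathsf{Sne}}
\newcommand{\sfE}{\mathsf{E}}

\newtheorem{theorem}{Theorem}[section]
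\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Proof of the Approximation Theorem for Neural Network Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rafi, Padgett and Nakarmi defined ReLU networks that imitate powers, polynomials, the exponential, the cosine and the sine, and estimated their depth, parameter count and error on the real line. We give a short, self-contained proof of these estimates for the same networks, correcting the few assertions that fail as printed. The proof rests on one observation: on the whole plane, the underlying product network returns $\theta xy+\eta$, where $0\les\theta\les1$ and $\eta$ is uniformly small. The power networks therefore obey a linear recursion, which we solve. The bounds also improve. A doubly exponential majorant disappears from the error, and the parameter bound becomes polynomial in the degree instead of exponential.
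\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

A network that multiplies two numbers can be iterated to give powers, and powers can be added to give polynomials. \citet{RPN} carry out this program on all of $\R$, in the network calculus of \citet{PV} and \citet{GHJZ}. Their main result bounds the error, depth, widths and parameter count of the power networks $\pwr_n^{q,\ve}$ and the polynomial networks $\pnm_{n,C}^{q,\ve}$. It is stated in their Lemmas A.13 and A.16, and their Lemmas A.18--A.24 apply it to $e^x$, $\cos x$, $\sin x$ and $\exp\int_a^bf$.

The construction goes back to \citet{Yarotsky}, who approximated $x^2$ with the sawtooth functions of \citet{Telgarsky} and obtained products by polarization. On a bounded interval, polynomials then follow by an induction that keeps every intermediate value in the region where the multiplier is accurate. See Proposition 3.3 of \citet{PGEB}, where the multiplier is retuned at each step, and also \citet{EPGB} and \citet{HLX}. A different construction on bounded intervals, by folding, is due to \citet{Huybrechs}.

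On the whole line the intermediate values do leave that region. Following \citet{GHJZ}, the proof in \citet{RPN} therefore uses two separate estimates for the product network: an error bound $\ve\max\{1,|x|^q,|y|^q\}$ and a growth bound $\ve+2x^2+2y^2$. The growth bound is squared at every multiplication and then fed into the error bound. Eight lemmas and two corollaries prepare the main result, and further size estimates are imported from the calculus.

We replace both estimates by one identity. Up to a uniformly small error, the squaring network computes $x\kappa(x)$, where $\kappa$ clips its argument to an interval. Polarizing $x\kappa(x)$ gives $xy$ times the average of two difference quotients of $\kappa$, and these lie in $[0,1]$. So, apart from that small error, the network can only shrink a product, however large its inputs are.

This paper contributes the following.
\begin{enumerate}[label=\arabic*.]
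\item The identity $\prd^{q,\ve}(x,y)=\theta xy+\eta$ on $\R^2$ (Lemma \ref{lem:prd}). The original error estimate follows from it in a few lines, and so does a bound in closed form.
\item The exact width of every layer. This replaces the recursive parameter estimates, and gives bounds of order $n^3$ and $n^5$ in place of $4^n$ and $n4^n$.
\item As a consequence, the exponential, cosine and sine networks reach accuracy $\gamma$ on a bounded interval with a number of parameters polynomial in $\log(1/\gamma)$.
\end{enumerate}

The networks are not ours, and neither is the functional equation of the tent map that we use for the square. It belongs to the theory of Takagi-type series \citep{HY}, and has been applied to networks by \citet{DA} and \citet{HZ}. We have not found the identity for $\prd^{q,\ve}$ in the literature. Its closest relatives are the range bound on a square in Lemma 4.4 of \citet{HLX}, the linear growth of a product gate used by \citet{ZH}, and the inequality $|\mathcal M_n(u,v)|\les|uv|$ of \citet{HZ} for multipliers built from a different activation on a bounded domain.

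Section 2 defines the networks and states the results, and the Appendix contains the proofs. The whole proof of the main theorem is in Sections \ref{app:prd} and \ref{app:main}, and it quotes no earlier result. The interpolation scheme at the end of \citet{RPN} is independent of the main theorem and is not discussed here.

\section{Building up towards $\pnm_{n,C}^{q,\ve}$ and $\sfE_n^{N,h,q,\ve}$}

\subsection{Networks, Composition, Stacking, and Sums}\label{sec:calc}

\begin{definition}[Networks]
A network is a tuple $\nu=((W_1,b_1),\dots,(W_L,b_L))$ with $W_k\in\R^{l_k\times l_{k-1}}$ and $b_k\in\R^{l_k}$. Its depth and parameter count are
\[
\dep(\nu)=L,\qquad \param(\nu)=\sum_{k=1}^Ll_k(l_{k-1}+1),
\]
and its \emph{hidden widths} are the list $(l_1,\dots,l_{L-1})$. Its instantiation, written $\nu(x)$, applies the maps $z\mapsto W_kz+b_k$ in order, with $\rect(t)=\max\{t,0\}$ applied to each coordinate after every map but the last. In particular, every instantiation is continuous.
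\end{definition}

\begin{definition}[Operations]
\leavevmode
\begin{enumerate}
\item $\aff_{W,b}=((W,b))$, and $\cpy_{2,1}$ is the affine network $x\mapsto(x,x)$.
\item The composition $\nu\bullet\mu$ consists of the layers of $\mu$ followed by those of $\nu$, with the last affine map of $\mu$ and the first of $\nu$ merged into one. It computes $\nu(\mu(x))$. For scalar outputs we put $\lambda\triangleright\nu=\aff_{\lambda,0}\bullet\nu$.
\item For networks of equal depth, the stack $\nu\boxminus\mu$ has block diagonal weights and concatenated biases. It computes $(\nu(x),\mu(y))$.
\item The sum $\bigoplus_i\nu_i$ is the stack of the $\nu_i$, preceded by the affine network that copies the input and followed by the one that adds the outputs. It computes $\sum_i\nu_i(x)$.
\item The tunnel $\tun_1$ is $\aff_{1,0}$. For $k\ges2$, $\tun_k$ is the composition of $k-1$ copies of the network $x\mapsto\rect(x)-\rect(-x)$. Thus $\tun_k(x)=x$, and $\tun_k$ has $k-1$ hidden layers of width $2$.
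\end{enumerate}
\end{definition}

\begin{remark}\label{rem:widths}
By these definitions, composition concatenates the lists of hidden widths, while stacks and sums add them entry by entry. The list of an affine network is empty.
\end{remark}

\subsection{The $\sqr$ and $\prd$ Networks}

Fix $q\in(2,\infty)$ and $\ve\in(0,\infty)$. From now on we omit them from the names of the networks. Put
\begin{equation}\label{eq:const}
\delta=\frac{\ve}{2^{q-1}+1},\qquad
R=\Big(\frac2\delta\Big)^{\frac1{q-2}},\qquad
M=\min\{m\in\N:4^{-m-1}R^2\les\delta\},
\end{equation}
where $\N=\{1,2,\dots\}$.

\begin{definition}[The $\Phi$, $\sqr$ and $\prd$ networks]
Let
\[
G=[\,2\ \ {-4}\ \ 2\ \ 0\,],\qquad C_k=[\,0\ \ 0\ \ 0\ \ 1\,]-4^{-k}G,\qquad B=[\,0\ \ {-\tfrac12}\ \ {-1}\ \ 0\,]^T,
\]
and let $A_k$ be the matrix with rows $G,G,G,C_k$. Define
\begin{align*}
\Phi&=\big(([\,1\ 1\ 1\ 1\,]^T,B),(A_1,B),\dots,(A_{M-1},B),(C_M,0)\big),\\
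\sqr&=\big(R^2\triangleright(\Phi\bullet\aff_{1/R,0})\big)\oplus\big(R^2\triangleright(\Phi\bullet\aff_{-1/R,0})\big),\\
\prd&=\big(\tfrac12\triangleright(\sqr\bullet\aff_{[1\ 1],0})\big)\oplus\big((-\tfrac12)\triangleright(\sqr\bullet\aff_{[1\ 0],0})\big)\oplus\big((-\tfrac12)\triangleright(\sqr\bullet\aff_{[0\ 1],0})\big).
\end{align*}
\end{definition}

These are the networks of Lemmas A.4, A.5 and A.7 in \citet{RPN}. As there, the square inside $\prd$ has tolerance $\delta$, and its scaling factor is $\alpha=1/R$.

\begin{lemma}\label{lem:prd}
Let $\kappa(x)=\max\{-R,\min\{x,R\}\}$. For all $x,y\in\R$:
\begin{enumerate}
\item $\sqr(x)=x\kappa(x)+\sigma(x)$ with $0\les\sigma(x)\les\delta$;
\item there are $\theta\in[0,1]$ and $\eta\in[-\delta,\delta]$, with $\theta=1$ whenever $|x|+|y|\les R$, such that
\[
\prd(x,y)=\theta xy+\eta.
\]
\end{enumerate}
\end{lemma}

The proof is in Section \ref{app:prd}.

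\subsection{The $\pwr_n$ and $\pnm_{n,C}$ Networks}

\begin{definition}[Powers and polynomials]
Let $\pwr_0=\aff_{0,1}$ and, for $n\in\N$,
\[
\pwr_n=\prd\bullet\big[\tun_{\dep(\pwr_{n-1})}\boxminus\pwr_{n-1}\big]\bullet\cpy_{2,1}.
\]
For $n\ges0$ and $C=(c_0,\dots,c_n)\in\R^{n+1}$ let
\[
\pnm_{n,C}=\bigoplus_{i=0}^nc_i\triangleright\big[\tun_{\dep(\pwr_n)+1-\dep(\pwr_i)}\bullet\pwr_i\big].
\]
\end{definition}

For $n=0$ both networks are exact and have depth $1$ and two parameters. In general we write
\[
d_n(x)=|x^n-\pwr_n(x)|.
\]
The bounds of \citet{RPN} are expressed through the quantities
\begin{gather*}
\fp_0=1,\qquad \fp_n=\ve+2\fp_{n-1}^2+2x^2,\qquad
\Lambda=\frac q{q-2}\big[\log_2(\ve^{-1})+q\big],\\
K_n=4^{n+\frac32}+\frac{4^{n+1}-1}3\Big(\frac{360q}{q-2}\big[\log_2(\ve^{-1})+q+1\big]+372\Big).
\end{gather*}

\begin{theorem}\label{thm:main}
Let $q\in(2,\infty)$, $\ve\in(0,\infty)$, $n\in\N$, $C\in\R^{n+1}$, $x\in\R$ and $X=\max\{1,|x|\}$. Then:
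\begin{enumerate}
\item $d_n(x)\les n\delta X^{n-1}+\frac\delta2(2+n\delta)^{q-2}X^{n(q-1)}$, and the second term may be omitted if $(2+n\delta)X^n\les R$.
\item $d_n(x)\les|x|\,d_{n-1}(x)+\ve+\min\{1,\ve\}\big(|x|^q+\fp_{n-1}^q\big)$.
\item $\big|\sum_{i=0}^nc_ix^i-\pnm_{n,C}(x)\big|\les\sum_{i=1}^n|c_i|\,d_i(x)$.
\item Both $\pwr_n$ and $\pnm_{n,C}$ have depth $nM+1$. Their hidden layers form $n$ consecutive blocks of $M$ layers, and in the $k$-th block their widths are, respectively,
\[
24+2(n-k)\qquad\text{and}\qquad 2k+(n-k+1)(24+n-k).
\]
So the first and last hidden widths are $24+2(n-1)$ and $24$ for $\pwr_n$, and $w_n\coloneqq n^2+23n+2$ and $24+2n$ for $\pnm_{n,C}$.
\item $\param(\pwr_n)\les nM(2n+22)(2n+23)$ and $\param(\pnm_{n,C})\les nMw_n(w_n+1)$.
\item If $\ve\les1$, then $M\les\frac34\Lambda$, both depths are at most $n(\Lambda-1)+1$, and
\[
\param(\pwr_n)\les K_n,\qquad\param(\pnm_{n,C})\les(n+1)K_n.
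\]
\end{enumerate}
\end{theorem}

Items (ii), (iii), (iv) and (vi) give the estimates of Lemmas A.13 and A.16 in \citet{RPN}. In Item (ii), the original statement has the factor $1$ and the original proof has the factor $\ve$; the minimum covers both. Items (i) and (v) are the improvements. The proof is in Section \ref{app:main}.

\subsection{The $\xpn_n$, $\csn_n$, $\sne_n$ and $\sfE_n^{N,h}$ Networks}

\begin{definition}
Let $\xpn_n$ be $\pnm_{n,C}$ with $c_i=1/i!$. Let $\csn_n$ be $\pnm_{2n,C}$ with $c_{2i}=(-1)^i/(2i)!$ and with the summands of odd index deleted. For $N\in\N$ and $h>0$ let
\[
\sne_n=\csn_n\bullet\aff_{1,-\pi/2},\qquad
\sfE_n^{N,h}=\xpn_n\bullet\aff_{[\frac h2\ h\ \cdots\ h\ \frac h2],0},
\]
where the row has $N+1$ entries.
\end{definition}

Write $T_n(t)=\sum_{i=0}^nt^i/i!$ and $r_n(t)=e^{|t|}|t|^{n+1}/(n+1)!$.

\begin{lemma}\label{lem:taylor}
Let $n,N\in\N$ and $x\in\R$. Then:
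\begin{enumerate}
\item The depth and parameter bounds of Theorem \ref{thm:main} for polynomials hold for $\xpn_n$ with degree $n$, and for $\csn_n$ and $\sne_n$ with degree $2n$. The network $\sfE_n^{N,h}$ has the depth and hidden widths of $\xpn_n$, and $\param(\sfE_n^{N,h})\les(\frac N2+1)\param(\xpn_n)$.
\item $\displaystyle|e^x-\xpn_n(x)|\les\sum_{i=1}^n\frac{d_i(x)}{i!}+r_n(x)$.
\item $\displaystyle|\cos x-\csn_n(x)|\les\sum_{i=1}^n\frac{d_{2i}(x)}{(2i)!}+\frac{|x|^{2n+2}}{(2n+2)!}$. The right side, evaluated at $x-\frac\pi2$, bounds $|\sin x-\sne_n(x)|$.
\item Let $a<b$, $f\in C([a,b])$ and $h=(b-a)/N$. Let $I=\int_a^bf$, let $\Xi$ be the trapezoidal sum of $f$ with step $h$, and let $\tau=|I-\Xi|$. Then
\[
\big|e^I-\sfE_n^{N,h}\big(f(a),f(a+h),\dots,f(b)\big)\big|
\les\tau\,T_{n-1}(|\Xi|+\tau)+\sum_{i=1}^n\frac{d_i(\Xi)}{i!}+r_n(I).
\]
\end{enumerate}
\end{lemma}

For $f\in C^2([a,b])$, the classical error formula for the trapezoidal rule gives $\tau=\frac{(b-a)^3}{12N^2}|f''(\xi)|$ for some $\xi\in[a,b]$.

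The abstract of \citet{RPN} asserts that depth and parameter count grow polynomially with the accuracy. In fact they grow polynomially with its logarithm.

\begin{corollary}\label{cor:cost}
Fix $q>2$ and $b>0$, and let $\gamma\to0$.
\begin{enumerate}
\item For a fixed polynomial and a suitable $\ve$, the network $\pnm_{n,C}$ has error at most $\gamma$ on $[-b,b]$, with depth and parameter count $O(\log(1/\gamma))$.
\item For suitable $n$ and $\ve$, the networks $\xpn_n$, $\csn_n$ and $\sne_n$ have error at most $\gamma$ on $[-b,b]$, with depth $O(\log^2(1/\gamma))$ and parameter count $O(\log^6(1/\gamma))$.
\end{enumerate}
\end{corollary}

Both results are proved in Section \ref{app:taylor}.

\subsection{Differences from the Printed Statements}

Some assertions in \citet{RPN} need a correction or an interpretation.
\begin{enumerate}[label=\arabic*.]
\item The size bounds in Theorem \ref{thm:main}(vi) are printed for all $\ve>0$. Their right sides tend to $-\infty$ as $\ve\to\infty$, so a restriction is necessary. Item (iv) determines the exact depth and parameter count for every $\ve>0$.
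\item The polynomial error bound is printed with $c_i$, while its proof has the necessary $|c_i|$. The value $\fp_0$ is not defined there, and $\fp_0=1$ reproduces the printed $\fp_1$.
\item The error in degree $n$ is said to be $O(\ve^{2q(n-1)})$. This is true as $\ve\to\infty$ and false as $\ve\to0$, where the order $\ve$ of Theorem \ref{thm:main}(i) cannot be improved in general. We prove both facts in Section \ref{app:order}.
\item In the bounds for $e^x$, $\cos x$ and $\sin x$ we have matched the indices to the summands. For the last two we use the Taylor remainder of the polynomial actually computed, at the point where it is evaluated. The printed sine bound fails already at $n=0$, $x=b=0$.
\item For $\sfE_n^{N,h}$, the Taylor remainder and the last hidden width $24+2n$ appear in the original proof but not in its statement. Large constant $f$ show that the remainder is needed. The printed quadrature term is $\tau n^2(\Xi+\tau)^{n-1}$. Its derivation tacitly uses $\Xi\ges0$ and $\Xi+\tau\ges1$, and in that case our term is no larger.
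\end{enumerate}

\section{Future Work}

Two questions remain.
\begin{enumerate}[label=\arabic*.]
\item Lemma \ref{lem:prd} places no restriction on its inputs, so it applies to any arrangement of products. Which arrangement gives the best global bounds for multivariate polynomials?
\item We have not optimized the second term in Theorem \ref{thm:main}(i). What is its sharp dependence on $n$ and $q$?
\end{enumerate}

\appendix
\section{Proofs}

\subsection{The $\sqr$ and $\prd$ Networks}\label{app:prd}

\begin{proof}[Proof of Lemma \ref{lem:prd}]
For $t\in\R$ let
\[
g(t)=2\rect(t)-4\rect(t-\tfrac12)+2\rect(t-1)=\rect(1-|2t-1|),\qquad u(t)=\rect(t-t^2).
\]
Then $4u=g+u\circ g$, because both sides equal $1-|2t-1|^2$ on $[0,1]$ and vanish elsewhere. Let $g_k$ be the $k$-th iterate of $g$, with $g_0(t)=t$, and put
\[
\varphi_k=\rect-u+4^{-k}\,u\circ g_k.
\]
We have $\varphi_k\ges0$, since $0\les u\les\rect$. The functional equation gives
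\begin{equation}\label{eq:step}
\varphi_0=\rect,\qquad\varphi_k=\varphi_{k-1}-4^{-k}g_k.
\end{equation}
On input $t$, the $k$-th hidden layer of $\Phi$ holds
\[
\big(\rect(s),\ \rect(s-\tfrac12),\ \rect(s-1),\ \varphi_{k-1}(t)\big),\qquad s=g_{k-1}(t).
\]
This is clear for $k=1$. It passes from $k$ to $k+1$ because $G$ sends this vector to $g_k(t)$, and $C_k$ sends it to $\varphi_k(t)\ges0$. Hence $\Phi(t)=\varphi_M(t)$.

Now $\varphi_M$ vanishes on $(-\infty,0]$, and $\rect(t)-u(t)=t\min\{t,1\}$ for $t\ges0$. Therefore
\begin{equation}\label{eq:sqr}
\sqr(x)=R^2\varphi_M(|x|/R)=x\kappa(x)+\sigma(x),\qquad\sigma(x)=4^{-M}R^2\,u\big(g_M(|x|/R)\big).
\end{equation}
Since $0\les u\les\frac14$, the choice of $M$ gives $0\les\sigma\les\delta$. This is Item (i).

Substitute \eqref{eq:sqr} into $\prd(x,y)=\frac12[\sqr(x+y)-\sqr(x)-\sqr(y)]$ to get
\[
\prd(x,y)=\frac x2\big[\kappa(x+y)-\kappa(x)\big]+\frac y2\big[\kappa(x+y)-\kappa(y)\big]+\eta,
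\]
where $\eta=\frac12[\sigma(x+y)-\sigma(x)-\sigma(y)]\in[-\delta,\delta]$. As $\kappa$ is nondecreasing and $1$-Lipschitz, the two brackets equal $\theta'y$ and $\theta''x$ with $\theta',\theta''\in[0,1]$. If $|x|+|y|\les R$, then $\kappa$ fixes $x$, $y$ and $x+y$, and we take $\theta'=\theta''=1$. Item (ii) follows with $\theta=\frac12(\theta'+\theta'')$.
\end{proof}

\subsection{The $\pwr_n$ and $\pnm_{n,C}$ Networks}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Accuracy.} Let $y_k=\pwr_k(x)$, so that $y_0=1$ and $y_k=\prd(x,y_{k-1})$. By Lemma \ref{lem:prd},
\begin{equation}\label{eq:rec}
y_k=\theta_kxy_{k-1}+\eta_k,\qquad0\les\theta_k\les1,\quad|\eta_k|\les\delta,
\end{equation}
with $\theta_k=1$ if $|x|+|y_{k-1}|\les R$. Solving this linear recursion gives
\begin{equation}\label{eq:solved}
\big|y_k-\theta_1\cdots\theta_k\,x^k\big|\les\delta\big(1+|x|+\dots+|x|^{k-1}\big)\les k\delta X^{k-1}.
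\end{equation}
Thus $d_n(x)\les n\delta X^{n-1}+(1-\theta_1\cdots\theta_n)X^n$, and $|x|+|y_k|\les Z\coloneqq(2+n\delta)X^n$ for $0\les k<n$. If $Z\les R$, then $\theta_1=\dots=\theta_n=1$. Otherwise
\[
1-\theta_1\cdots\theta_n\les1\les(Z/R)^{q-2}=\tfrac\delta2Z^{q-2}.
\]
This gives Item (i).

By \eqref{eq:rec} and induction, $|y_k|\les|x|\fp_{k-1}+\delta\les\fp_k$. So $m=\max\{|x|,\fp_{n-1}\}\ges1$ bounds both $|x|$ and $|y_{n-1}|$, and \eqref{eq:rec} gives
\[
d_n(x)\les|x|\,d_{n-1}(x)+\delta+(1-\theta_n)m^2.
\]
The last term is at most $m^q$. It is also at most $\ve m^q$, because $\theta_n\ne1$ forces $2m>R$, and then $1<(2m/R)^{q-2}=2^{q-3}\delta m^{q-2}\les\ve m^{q-2}$. Item (ii) follows. Item (iii) is the triangle inequality, since $\pnm_{n,C}(x)=\sum_{i=0}^nc_iy_i$.

\medskip
\textbf{Size.} We read off the widths with Remark \ref{rem:widths}. The networks $\Phi$, $\sqr$ and $\prd$ each have $M$ hidden layers, of width $4$, $8$ and $24$ respectively. Passing from $\pwr_{n-1}$ to $\pwr_n$ adds $2$ to every hidden width and appends a block of width $24$. So block $k$ of $\pwr_n$ has width $24+2(n-k)$. In block $k$ of $\pnm_{n,C}$, the $i$-th summand has width $2$ if $i<k$ and width $24+2(i-k)$ if $i\ges k$. Summing over $i$ gives Item (iv).

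In both networks the first block is the widest. A network with scalar input and output, and with $H\ges1$ hidden layers of width at most $w$, where $w\ges3$, has at most
\[
2w+(H-1)w(w+1)+(w+1)\les Hw(w+1)
\]
parameters. Taking $H=nM$ gives Item (v).

It remains to compare constants. By \eqref{eq:const},
\begin{equation}\label{eq:M}
M\les\max\Big\{1,\ \tfrac12\log_2\frac{R^2}\delta\Big\}=\max\Big\{1,\ \frac1{q-2}+\frac q{2(q-2)}\log_2(\delta^{-1})\Big\}.
\end{equation}
Let $\ve\les1$. Then $\Lambda\ges q^2/(q-2)\ges8$, and so $1/(q-2)\les\Lambda/4$. Since also $\delta^{-1}\les2^q\ve^{-1}$, we get $M\les\frac34\Lambda\les\Lambda-1$. This gives the depth bound, and
\[
K_n\ges360\cdot4^n\Lambda\ges480\cdot4^nM.
\]
Finally, $w_1=26$ and $w_{n+1}-w_n=2n+24\les w_n$, so $w_n\les13\cdot2^n$. Hence
\[
n(2n+22)(2n+23)\les2w_n(w_n+1)\les364\cdot4^n\les K_n/M,
\]
and Item (vi) follows from Item (v).
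\end{proof}

\subsection{The $\xpn_n$, $\csn_n$, $\sne_n$ and $\sfE_n^{N,h}$ Networks}\label{app:taylor}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
Deleting the odd summands of $\pnm_{2n,C}$ keeps the depth and lowers the widths. Composing with an affine network changes no hidden width. In $\sfE_n^{N,h}$ the first layer has $(N+2)w_n$ parameters instead of $2w_n$, and the other layers are those of $\xpn_n$. This gives Item (i).

Items (ii) and (iii) follow from Theorem \ref{thm:main}(iii), Taylor's theorem with the Lagrange remainder, and $\sin x=\cos(x-\frac\pi2)$.

In Item (iv) the network returns $\xpn_n(\Xi)$, and
\[
e^I-\xpn_n(\Xi)=\big[T_n(I)-T_n(\Xi)\big]+\big[T_n(\Xi)-\xpn_n(\Xi)\big]+\big[e^I-T_n(I)\big].
\]
Bound the first bracket by the mean value theorem with $T_n'=T_{n-1}$, the second by Theorem \ref{thm:main}(iii), and the third by Taylor's theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
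For a fixed polynomial, Theorem \ref{thm:main} gives error $O(\ve)$ on $[-b,b]$, with depth and parameter count $O(M)=O(\log(1/\ve))$. This is Item (i).

For Item (ii), let $\beta=b+2$ and choose $\ve$ so that $\delta=\min\{2^{-n},\,2(3\beta^{2n})^{2-q}\}$. For $i\les2n$ we then have $(2+i\delta)\beta^i\les3\beta^{2n}\les R$, so $d_i\les i\delta\beta^{i-1}$ on $[-\beta,\beta]$ by Theorem \ref{thm:main}(i). On this interval, the sums in Lemma \ref{lem:taylor}(ii) and (iii) are at most $\delta e^\beta\les2^{-n}e^\beta$, and the Taylor remainders are $O(2^{-n})$. So some $n=O(\log(1/\gamma))$ suffices. By \eqref{eq:M} we have $M=O(n)$. The depth is therefore $O(n^2)$ and the parameter count is $O(n^5M)=O(n^6)$.
\end{proof}

\subsection{The Order of the Error in $\ve$}\label{app:order}

\begin{lemma}
\leavevmode
\begin{enumerate}
\item For fixed $q$, $x$ and $n\in\N$, the error $d_n(x)$ stays bounded as $\ve\to\infty$. In particular, it is $O(\ve^{2q(n-1)})$ in that limit.
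\item If $q=4$ and $\ve=18\cdot4^{-j}$ for an integer $j\ges2$, then $d_2(\frac13)=\frac2{81}\ve$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:step} we have $0\les\varphi_M\les\rect$. Hence $0\les\sqr(x)\les R|x|$ and $|\prd(x,y)|\les R(|x|+|y|)$. Since $R\to0$ as $\ve\to\infty$, we get $\pwr_n(x)\to0$, and Item (i) follows.

In Item (ii) we have $\delta=2\cdot4^{-j}$, $R=2^j$ and $M=2j-1$. As $g$ doubles the numbers in $[0,\frac12]$, formula \eqref{eq:sqr} gives $\sigma(x)=2\delta\,u(g_j(x/2))$ for $x\in[0,2]$. Under $g$ we have $\frac16\mapsto\frac13\mapsto\frac23\mapsto\frac23$ and $\frac12\mapsto1\mapsto0\mapsto0$. So $\sigma(1)=0$ and $\sigma(\frac13)=\sigma(\frac23)=\sigma(\frac43)=\frac49\delta$. All these points lie in $[-R,R]$, whence
\[
\pwr_1(\tfrac13)=\prd(\tfrac13,1)=\tfrac13,\qquad
\pwr_2(\tfrac13)=\prd(\tfrac13,\tfrac13)=\tfrac19-\tfrac29\delta.
\]
Since $\delta=\ve/9$, this gives Item (ii).
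\end{proof}

\end{document}
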